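# SHARP LOCAL CERTIFICATES UNDER COVARIATE SHIFT: EVERY DESIGN AND EVERY SAMPLE SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A data generator may cover some deployment regions densely and others hardly at all, so one regression problem can involve many resolutions. A recent theorem bounds the risk of Hölder regression through the ball masses of the source law. It proves the bound minimax up to a constant factor, for large samples and for one-dimensional laws with densities bounded above and below. We replace that factor by one arbitrarily close to 1 and remove every condition on the two laws and the sample size. On any doubling metric space, with Gaussian noise, the minimax risk equals, up to a factor $1+O(\varepsilon)$, a sum of values of local estimation games maximized over one background function. The number of unknowns in each game is bounded independently of the sample size and of both laws. For Hölder exponent $\beta<1$, the games can be solved separately. For $\beta=1$ this separation fails, already on a circle.

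## 1 INTRODUCTION

Choosing a data source before training means comparing the risks that different sources would produce at the available budget. These risks may differ by only a few percent. A bound that is correct up to a constant factor cannot decide such a comparison.

Anonymous (2027, Theorem 1) bounds the Nadaraya–Watson (NW) risk by a certificate $\mathcal C(n)$ that depends on the source only through its ball masses. That theorem also proves $(\kappa_1/\kappa_2)\,\mathcal C(n)\le R_n\le\mathcal C(n)$ for the minimax risk $R_n$, with a fixed ratio $\kappa_1/\kappa_2<1$. The lower bound needs Gaussian noise, $n\ge n_0$, and a *controlled family* of source and deployment densities on $[0,1]$ that are bounded above and below. Other work obtains rates over classes of source–deployment pairs (Pathak et al., 2022; Zamolodtchikov, 2026) or exact asymptotic constants for regular designs (Gaïffas, 2007). We ask: *Can local problems of bounded dimension determine the minimax risk to any prescribed relative accuracy, for every source, deployment law and budget?*

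There are three difficulties. First, an arbitrary source has no single bandwidth and no limit experiment. Second, the Hölder constraint links different places and resolutions, and standard bump constructions lose a constant factor when they cut these links. Third, a relevant neighborhood may contain very few examples, so its random count cannot be replaced by its mean.

We cut the task space in both location and resolution and attach a finite-dimensional game to each block. There are three main contributions:

- **A certificate that is sharp for every design.** The games determine the minimax risk within a factor $1+O(\varepsilon)$ for all pairs of laws and all $n\ge1$ (Theorem 1). Atoms, singular laws, support gaps and unbounded supports are allowed.
- **A dichotomy at the Lipschitz exponent.** The games separate when $\beta<1$. When $\beta=1$, arbitrarily distant resolutions can interact by a fixed fraction of the risk (Theorem 2).
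- **Near-optimal source selection.** Minimizing the certificate over any family of sources or mixtures is $(1+O(\varepsilon))$-optimal at the given budget (Corollary 1).

## 2 REGRESSION AT A VARYING RESOLUTION

**Statistical model.** Let $(\mathcal Z,d)$ be a metric space with doubling exponent $D\ge1$. By this we mean that, for $0<r\le R$, a ball of radius $R$ contains at most $(3R/r)^D$ points at mutual distances greater than $r$. Every subset of a $D$-dimensional normed space qualifies. Balls $\mathbb B_h(z)$ are closed. An *$r$-net* of a set is a maximal subset with mutual distances greater than $r$.

We observe $n$ independent pairs with $Z_i\sim P$ and $Y_i=f(Z_i)+\sigma\xi_i$, where $\xi_i$ is standard normal and independent of $Z_i$. The target lies in

$$\mathcal F=\{f:\ |f|\le B,\ \ |f(z)-f(z')|\le\Lambda\, d(z,z')^\beta\},\qquad 0<\beta\le1,$$

with $B,\Lambda,\sigma>0$. The minimax risk is

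$$R_n=R_n(P,Q)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2(Q)}^2 .$$

The source $P$ is any Borel probability law. All statements are homogeneous in the deployment law $Q$, so we allow any nonzero finite Borel measure. We fix $\kappa\ge B/\sigma$. Throughout, positive constants $C,c,\varepsilon_0$ depend only on $(D,\beta,\kappa)$.

**Local radius.** The mass field $m(z,h)=P(\mathbb B_h(z))$ determines

$$\rho(z)=\min\Big\{(B/\Lambda)^{1/\beta},\ \inf\{h>0:\ n\Lambda^2h^{2\beta}m(z,h)\ge\sigma^2\}\Big\}.$$

Up to truncation and a logarithm, this is the bias–variance radius of Gaïffas (2007) and Schmidt-Hieber & Zamolodtchikov (2024). Put $a(z)=\Lambda\rho(z)^\beta$ and $I=\int a^2\,dQ$.

**Blocks.** Given an accuracy $\varepsilon$, set

$$M=\varepsilon^{-6},\qquad J=\varepsilon^{-8},\qquad n'=n-\lfloor\varepsilon^3n\rfloor .$$

Choose $s\in[0,J)$ and $\gamma\in[1,2]$, and let $r_j=e^{s+jJ}$ for $j\in\mathbb Z$. For each $j$, enumerate an $r_j$-net $x_1,x_2,\dots$ of $\mathcal Z$. Partition $\mathcal Z$ into the *pieces* $\mathbb B_{\gamma r_j}(x_i)\setminus\bigcup_{l<i}\mathbb B_{\gamma r_j}(x_l)$. Each piece $W$ gives a *block* $A$ of *band* $j$ and its *core* $A^\circ$:

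$$A=W\cap\{r_{j-1}\le\rho<r_j\},$$

$$A^\circ=\{z\in A:\ e^{2\varepsilon J}r_{j-1}\le\rho(z)\le e^{-2\varepsilon J}r_j,\ \ d(z,\mathcal Z\setminus W)\ge\varepsilon r_j\}.$$

The nonempty blocks partition $\mathcal Z$. A finite family $\mathcal A$ of them is *admissible* if

$$\int_{\mathcal Z\setminus\bigcup_{A\in\mathcal A}A^\circ}a^2\,dQ\le(5+2\cdot9^D)\,\varepsilon I. \tag{1}$$

**Local games.** The *sites* of a block $A$ in band $j$ form a $\delta_j$-net $V_A$ of its piece $W$, where $\delta_j=r_{j-1}e^{-(D+2)J/(2\beta)}$. Let $v(z)$ be the site nearest to $z\in W$, with ties broken in a fixed order. Put

$$p_v=P\{z\in A:v(z)=v\},\qquad q_v=Q\{z\in A^\circ:v(z)=v\}.$$

For a known *background* $\tau\in\mathcal F$, the unknown vector ranges over the polytope

$$\Theta_A(\tau)=\big\{\theta\in[-B,B]^{V_A}:\ |\theta_u-\theta_v|\le\Lambda d(u,v)^\beta,\ \ |\theta_v-\tau(v)|\le Ma(v)\big\}.$$

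The game has $n'$ independent draws. With probability $p_v$, a draw shows $v$ and a label with law $\mathcal N(\theta_v,\sigma^2)$. With the remaining probability it is blank. The value of the game is

$$G_A(\tau)=\inf_{\hat\theta}\ \sup_{\theta\in\Theta_A(\tau)}\ \sum_{v\in V_A}q_v\,\mathbb E(\hat\theta_v-\theta_v)^2 .$$

## 3 LOCAL GAMES DETERMINE THE RISK

The certificate is the total value of the games under the worst common background:

$$\mathcal G_\varepsilon=\sup_{\tau\in\mathcal F}\ \sum_{A\in\mathcal A}G_A(\tau).$$

**Theorem 1 (Local certificate and sharpness for every design).** *Let $0<\varepsilon\le\varepsilon_0$. For every $P$, $Q$ and $n\ge1$, an admissible family exists, and every game has at most $\exp(C\varepsilon^{-8})$ unknowns. For every admissible family:*

(a) *[upper bound; every design] The estimator constructed in Section B.3 satisfies*

$$\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2_{L^2(Q)}\le(1+C\varepsilon)\,\mathcal G_\varepsilon .$$

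(b) *[sharpness; every design] The minimax risk satisfies*

$$(1-C\varepsilon)\,\mathcal G_\varepsilon\ \le\ R_n(P,Q)\ \le\ (1+C\varepsilon)\,\mathcal G_\varepsilon .$$

**Interpretation.** The source enters only through the radius $\rho$ and the local masses $p_v$. A direct discretization of the whole regression problem would need a number of unknowns that grows with $n$. Here the bound on the dimension of a game does not depend on $n$, $P$, $Q$, $\Lambda$ or the diameter of $\mathcal Z$.

The NW certificate cannot be sharp in this generality. Take $\beta=\Lambda=B=\sigma=1$ on $[0,1]$, and let $P$ be a point mass at $0$. Let $Q$ put mass $n^{-1/2}$ at $n^{-1/4}$ and the rest at $0$. The sample mean has risk at most $2/n$. At bandwidth $h$, however, the NW certificate is at least $h^2+\int(1-m(z,h))^n\,dQ(z)$, which is at least $n^{-1/2}$ for every $h$.

## 4 SEPARATE GAMES, INTERACTING RESOLUTIONS

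The games are linked only through $\tau$. Letting each game choose its own background gives a fully local quantity,

$$\mathcal S_\varepsilon=\sum_{A\in\mathcal A}\ \sup_{\tau\in\mathcal F}G_A(\tau)\ \ge\ \mathcal G_\varepsilon .$$

Each supremum involves only the values of $\tau$ on $V_A$.

**Theorem 2 (Separation and its failure).**

(a) *[$\beta<1$, or comparable radii] Suppose that $\beta<1$, or that $\beta=1$ and $\operatorname{ess\,sup}_Q\rho\le e^{1/\varepsilon}\operatorname{ess\,inf}_Q\rho$. Then, in the setting of Theorem 1,*

$$(1-C\varepsilon)\,\mathcal S_\varepsilon\le R_n(P,Q)\le(1+C\varepsilon)\,\mathcal S_\varepsilon .$$

(b) *[$\beta=1$; circle] Let $\mathcal Z=\mathbb R/4\mathbb Z$ with arc-length distance, $\beta=\Lambda=1$ and $B=\sigma=2$. There are $c_*>0$, sources $P_n$ and measures $Q_n=Q_n'+Q_n''$ such that $\rho\ge1$ on the support of $Q_n'$, $\rho\le Cn^{-1/3}$ on the support of $Q_n''$, and*

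$$R_n(P_n,Q_n')+R_n(P_n,Q_n'')\ge(1+2c_*)\,R_n(P_n,Q_n)$$

*for large $n$. Moreover, for every sufficiently small $\varepsilon$ and all sufficiently large $n$, every admissible family has $\mathcal S_\varepsilon\ge(1+c_*)R_n(P_n,Q_n)$.*

**Interpretation.** When $\beta<1$, a function that varies at a coarse resolution uses almost none of the Hölder allowance at a much finer one. The hardest targets for different resolutions can therefore be added. When $\beta=1$, a slope uses the same allowance at every resolution. In part (b), the coarse problem is hardest only when the target is steep along a densely sampled arc, and that steepness makes the fine problem easier.

Part (a) covers the controlled family for every $\beta\le1$ and every $n$, once $\varepsilon$ is small. Indeed, a density in $[p_-,p_+]$ on $[0,1]$ gives $m(z',h)\le(2p_+/p_-)\,m(z,h)$ for all $z,z',h$. Hence $\rho$ varies by at most the factor $(2p_+/p_-)^{1/(2\beta)}$.

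## 5 FROM CERTIFICATES TO SOURCE ALLOCATION

**Corollary 1 (Source selection).** *[every design] Let $\mathcal P$ be any family of source laws, such as all mixtures of given generators. If $\hat P$ minimizes $\mathcal G_\varepsilon$ over $\mathcal P$ within a factor $1+\varepsilon$, then*

$$R_n(\hat P,Q)\le(1+C\varepsilon)\inf_{P\in\mathcal P}R_n(P,Q).$$

*For $\beta<1$, the same holds with $\mathcal S_\varepsilon$.*

**Corollary 2 (Additivity across resolutions).** *[$\beta<1$] If $Q=Q'+Q''$ and $\operatorname{ess\,sup}_{Q''}\rho\le e^{-J}\operatorname{ess\,inf}_{Q'}\rho$, then*

$$R_n(P,Q)\le R_n(P,Q')+R_n(P,Q'')\le(1+C\varepsilon)R_n(P,Q).$$

**Interpretation.** Corollary 1 controls the minimax risk of the selected source and needs neither labels nor common support. Corollary 2 and Theorem 2(b) show that the dichotomy belongs to the minimax risk itself, independently of how blocks are chosen.

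## 6 RELATED WORK

**Covariate shift and irregular designs.** Our starting point is Theorem 1 of Anonymous (2027), which builds on the ball-mass functional of Pathak et al. (2022). Kpotufe (2011) studies locally chosen neighborhoods in metric spaces. Schmidt-Hieber & Zamolodtchikov (2024) obtain local rates for Lipschitz least squares under doubling designs. Zamolodtchikov (2026) obtains rates, up to logarithms, over classes defined by a transfer function. These results leave at least a constant factor open.

**Sharp constants and decomposition.** Pinsker (1980) found the exact asymptotic risk over Sobolev ellipsoids. Gaïffas (2007) gives exact sup-norm asymptotics over Hölder balls for regular random designs. Minimax risk is additive over hyperrectangles (Donoho et al., 1990). Closest in method is Low (1993), who uses rectangular structure and renormalization to derive rates for integrated risk in white noise. Theorem 1 is nonasymptotic and uniform over both laws.

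**Borrowed tools.** Localization by an independent pilot estimate is standard in asymptotic equivalence (Nussbaum, 1996). The blocks combine the shifting argument of Baker (1994) with random ball partitions as in Gupta et al. (2003). The near-independence of widely separated scales for $\beta<1$ is familiar from the theory of Hölder spaces (Kalton, 2004). Lemma 4 is a comparison of channels in the $\chi^2$ form of the less-noisy order (Makur & Polyanskiy, 2018).

## 7 SCOPE AND CONCLUSION

**Scope.** We assume Gaussian noise, as does the sharpness statement that we improve. The NW upper bound of Anonymous (2027) holds under weaker assumptions on the noise and the space. Our constants depend on $B/\sigma$, and our estimator uses $P$, $Q$ and the model parameters. The dimension bound $\exp(C\varepsilon^{-8})$ is not optimized and does not give a practical algorithm.

**Conclusion.** Local games of bounded dimension determine the finite-sample minimax risk to any relative accuracy under arbitrary covariate shift. They can be solved separately for $\beta<1$. For $\beta=1$, they must in general share a background.

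## REFERENCES

Anonymous. Learning under mechanism-induced covariate shift: Finite-scale coverage and source allocation. Submitted to ICLR, 2027.

B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM*, 41, 1994.

D. L. Donoho, R. C. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18, 1990.

K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA*, 39, 1953.

S. Gaïffas. Sharp estimation in sup norm with random design. *Statist. Probab. Lett.*, 77, 2007.

H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech.*, 21, 1941.

A. Gupta, R. Krauthgamer, and J. R. Lee. Bounded geometries, fractals, and low-distortion embeddings. *FOCS*, 2003.

N. J. Kalton. Spaces of Lipschitz and Hölder functions and their applications. *Collect. Math.*, 55, 2004.

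S. Kpotufe. k-NN regression adapts to local intrinsic dimension. *NeurIPS*, 2011.

M. G. Low. Renormalizing upper and lower bounds for integrated risk in the white noise model. *Ann. Statist.*, 21, 1993.

A. Makur and Y. Polyanskiy. Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inform. Theory*, 64, 2018.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 24, 1996.

R. Pathak, C. Ma, and M. J. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.

M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.*, 16, 1980.

J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30, 2024.

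P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.

## A NOTATION, STANDARD FACTS, AND THEOREM MAP

Rescaling the metric, we take $\Lambda=1$, so $a=\rho^\beta$. A function is *$L$-Hölder* if its increments are at most $Ld^\beta$. Write $I_A=\int_{A^\circ}a^2\,dQ$. Constants may change between lines, and $\varepsilon_0$ is decreased finitely often. We use three standard facts.

- **Extension** (McShane, 1934). An $L$-Hölder function from a subset of $\mathcal Z$ to $[-B,B]$ extends to such a function on $\mathcal Z$.
- **Minimax equality.** In the games and in the regression problem, the minimax risk is the supremum of the Bayes risks of finitely supported priors. This is the minimax theorem of Fan (1953), applied to the weakly compact convex set of $[-B,B]$-valued rules. Randomized rules do not help, by Jensen's inequality.
- **Gaussian maximal correlation** (Gebelein, 1941). If $(Y,Y')$ is jointly Gaussian with correlation $\lambda$, then $\operatorname{Var}\mathbb E[g(Y)\mid Y']\le\lambda^2\operatorname{Var}g(Y)$.

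Sections B.1 and B.2 contain preliminary bounds. Sections B.3 and B.4 prove Theorem 1. Sections B.5 and B.6 prove Theorem 2 and the corollaries.

## B PROOFS

### B.1 Local averages and a pilot estimate

The radius $\rho$ is 1-Lipschitz, because $m(z',h+d(z,z'))\ge m(z,h)$. Also $\min\{B,\sigma/\sqrt n\}\le a\le B$. By definition and right-continuity of $m(z,\cdot)$,

$$nh^{2\beta}m(z,h)<\sigma^2\ \text{ if }h<\rho(z),\qquad na(z)^2m(z,\rho(z))\ge\sigma^2\ \text{ if }a(z)<B. \tag{2}$$

Let $\bar f_k(z)$ be the average label in $\mathbb B_{\rho(z)}(z)$ among the first $k$ examples, clipped to $[-B,B]$. Set it to zero if there is no such example or if $a(z)=B$.

**Lemma 1 (Local averages).** *For $f\in\mathcal F$, we have $\mathbb E(\bar f_n(z)-f(z))^2\le Ca(z)^2$. For $k=\lfloor\varepsilon^3n\rfloor$ and $t\ge0$,*

$$\mathbb P\{|\bar f_k(z)-f(z)|>(1+t)a(z)\}\le2e^{-c\varepsilon^3t^2}.$$

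*Proof.* First let $k$ be arbitrary. The event is empty if $a(z)=B$ or $ta(z)>2B$. Otherwise put $x=t^2a(z)^2/(2\sigma^2)\le2\kappa^2$.

The bias on a nonempty ball is at most $a(z)$. Given the covariates, the event therefore has probability at most $2e^{-Nx}$, where $N$ is the count in the ball. This bound also holds when $N=0$. By (2),

$$\mathbb Ee^{-Nx}\le\exp\{-k\,m(z,\rho(z))(1-e^{-x})\}\le e^{-c(k/n)t^2}.$$

Taking $k=n$ and integrating gives the first claim. If $k=\lfloor\varepsilon^3n\rfloor\ge1$, then $k/n\ge\varepsilon^3/2$, which gives the second. If $k=0$, then $n<\varepsilon^{-3}$ and the event forces $t\le\kappa\varepsilon^{-3/2}$. In that range the claimed bound exceeds one when $c$ is small. □

Let $\mathcal Y_i$ be a $2^{i-3}$-net of $\{2^i\le\rho<2^{i+1}\}$. We call $i$ the *level* of its points.

**Lemma 2 (Size of the remainder).** $cI\le R_n\le CI$.

*Proof.* Lemma 1 gives the upper bound. The lower bound is Assouad's argument. For $y\in\mathcal Y_i$, put $s_y=2^{i-3}$ and $\psi_y=\frac12(2s_y-d(\cdot,y))_+^\beta$.

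If $\mathbb B_{2s_y}(y)$ meets $\mathbb B_{2s_{y'}}(y')$, then $\rho(y)/\rho(y')\in[3/5,5/3]$. The levels then differ by at most one, and $d(y,y')\le2^i$. So each of these balls meets at most $C$ others, and they split into at most $C$ disjoint families. The smaller balls $\mathbb B_{s_y}(y)$ cover $\mathcal Z$, and $\psi_y\ge a/34$ on $\mathbb B_{s_y}(y)$. Hence some finite disjoint family satisfies $\sum_y\|\psi_y\|^2_{L^2(Q)}\ge cI$.

Every signed sum of these bumps lies in $\mathcal F$. By (2), changing one sign gives a Kullback–Leibler divergence of at most $1/2$, and thus a total variation distance of at most $1/2$. Since $(x-\psi)^2+(x+\psi)^2\ge2\psi^2$, independent uniform signs give Bayes risk at least $\frac12\sum_y\|\psi_y\|^2_{L^2(Q)}$. □

**Lemma 3 (Pilot).** *Fix a finite set $V\subset\mathcal Z$. There is a $(1+\varepsilon)$-Hölder estimator $\tilde f$, bounded by $B$ and using only the first $k=\lfloor\varepsilon^3n\rfloor$ examples, such that*

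$$\mathbb P\{|\tilde f(z)-f(z)|>ta(z)\}\le e^{-c\varepsilon^3t^2}\qquad(f\in\mathcal F,\ z\in V,\ t\ge M/2).$$

*Proof.* **Step 1 (fine levels first).** For each $z\in V$, take $i$ with $2^i\le\rho(z)<2^{i+1}$ and choose $y(z)\in\mathcal Y_i$ within $2^{i-3}$ of $z$. Order the chosen points by nondecreasing level.

Successively let $\tilde f(y)$ be the number nearest to $\bar f_k(y)$ that satisfies $|\tilde f(y)-\tilde f(y')|\le(1+\varepsilon)d(y,y')^\beta$ for all earlier $y'$. The triangle inequality makes these constraints consistent, and the values stay in $[-B,B]$. Extend $\tilde f$ to $\mathcal Z$.

Write $e_y=\bar f_k(y)-f(y)$. Either $\tilde f(y)\le\bar f_k(y)$, or $\tilde f(y)=\tilde f(y')-(1+\varepsilon)d(y,y')^\beta$ for an earlier $y'$. In the second case,

$$\tilde f(y)-f(y)\le\tilde f(y')-f(y')-\varepsilon d(y,y')^\beta .$$

The same reasoning applies to negative errors. Induction and the triangle inequality for $d^\beta$ give

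$$|\tilde f(y)-f(y)|\le\max_{y'\preceq y}\{|e_{y'}|-\varepsilon d(y,y')^\beta\}.$$

**Step 2 (union bound).** Let $y=y(z)$ have level $i$. The event in the lemma implies that some $y'\preceq y$ satisfies

$$|e_{y'}|>(t-3)2^{i\beta}+\varepsilon d(y,y')^\beta .$$

Group the points $y'$ by their level $i-l$, with $l\ge0$, and by the least integer $b\ge0$ with $d(y,y')\le2^{i+b}$. A group has at most $(24\cdot2^{l+b})^D$ points, each with $a(y')\le2\cdot2^{(i-l)\beta}$. By Lemma 1, the probability is at most

$$C\sum_{l,b\ge0}2^{D(l+b)}\exp\{-c\varepsilon^34^{l\beta}t^2-c\varepsilon^54^{b\beta}\}\le C\varepsilon^{-C}e^{-c\varepsilon^3t^2}.$$

Since $\varepsilon^3t^2\ge\varepsilon^{-9}/4$, decreasing $c$ absorbs the prefactor. □

### B.2 Removing examples and discretizing blocks

The next lemma shows that the examples spent on the pilot cost little, even when local counts are small.

**Lemma 4 (Continuity in the sample size).** $R_{n'}\le(1+C\varepsilon)R_n$.

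*Proof.* Put $\lambda=\sqrt{1-\varepsilon}$ and $\eta=\varepsilon e^{-4\kappa^2}$.

**Step 1 (one label).** Let $(T,\theta)$ be bounded random variables with $|\theta|\le B$. With independent standard normal $\xi,\xi'$, put

$$Y=\theta+\sigma\xi,\qquad Y'=\lambda Y+\sigma\sqrt\varepsilon\,\xi',\qquad g(Y)=\mathbb E[T\mid Y].$$

Given $(T,\theta)$, the label $Y'$ has law $\mathcal N(\lambda\theta,\sigma^2)$. Let $\mathbb E_\theta$ and $\operatorname{Var}_\theta$ refer to $\mathcal N(\theta,\sigma^2)$.

Cauchy–Schwarz and the formula for the Gaussian $\chi^2$ divergence give $(\mathbb E_{\theta'}g-\mathbb E_\theta g)^2\le(e^{4\kappa^2}-1)\operatorname{Var}_\theta g$. Averaging over independent copies $\theta,\theta'$ yields $\operatorname{Var}g(Y)\le e^{4\kappa^2}\mathbb E\operatorname{Var}_\theta g$. Gaussian maximal correlation, applied given $\theta$, now gives

$$\mathbb E\operatorname{Var}(g(Y)\mid Y')\ge\mathbb E\operatorname{Var}(g(Y)\mid Y',\theta)\ge\varepsilon\,\mathbb E\operatorname{Var}_\theta g\ge\eta\operatorname{Var}g(Y).$$

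Since $\mathbb E[T\mid Y']=\mathbb E[g(Y)\mid Y']$, we obtain

$$\operatorname{Var}\mathbb E[T\mid Y']\le(1-\eta)\operatorname{Var}\mathbb E[T\mid Y].$$

Thus shrinking the signal by $\lambda$ leaves at least as much posterior variance, on average, as erasing the label with probability $\eta$.

**Step 2 (all labels).** Draw $f$ from a finitely supported prior, and let $b_l$ be its Bayes risk with $l$ examples. Replace the $n$ shrunken labels, one at a time, by labels subject to independent erasure. At each replacement apply Step 1 with $T=f(z)$, conditionally on the covariates and all other outputs. Integrating over $z$ and using $\lambda\mathcal F\subset\mathcal F$ gives

$$R_n\ge\lambda^2\,\mathbb Eb_{n-E}\ge\lambda^2\,\mathbb P(E\ge n-n')\,b_{n'},\qquad E\sim\mathrm{Binomial}(n,\eta).$$

If $n'=n$, the lemma is trivial. Otherwise $n\ge\varepsilon^{-3}$ and $n-n'\le n\eta/2$. Chebyshev's inequality gives $\mathbb P(E<n-n')\le4/(n\eta)\le C\varepsilon^2$. Take the supremum over priors. □

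**Lemma 5 (Blocks).** *An admissible family exists. Every block $A$ of band $j$ has the following properties.*

(i) $|V_A|\le e^{CJ}$.

(ii) $\delta_j^\beta\le\varepsilon r_{j-1}^\beta$ *and* $\sum_vq_va(v)^2\le4I_A$.

(iii) *Suppose two regression functions agree off $A$ and differ by at most $\delta_j^\beta$ on $A$. Then their $n'$-sample laws are within $Ce^{-J}$ in total variation.*

*Proof.* For uniform $s$, a given point fails the radius condition of its core with probability $4\varepsilon$. Fix $s$ so that such points carry at most $4\varepsilon I$ of the measure $a^2dQ$.

Next take $\gamma$ uniform. Suppose $z$ lies in band $j$, and some $z'$ in another piece has $d(z,z')<\varepsilon r_j$. The first ball containing one of the two points does not contain both. Its center $x$ therefore satisfies $|d(z,x)-\gamma r_j|\le\varepsilon r_j$. Only the at most $9^D$ centers in $\mathbb B_{3r_j}(z)$ can do so, each with probability at most $2\varepsilon$. Averaging gives a value of $\gamma$ that loses at most $2\cdot9^D\varepsilon I$. Keeping a large enough finite family of blocks then proves (1).

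Part (i) follows from doubling. Part (ii) follows from the definition of $\delta_j$ and from $\rho(v(z))\le\rho(z)+\delta_j\le2\rho(z)$ on $A$.

For (iii), cover $A$ by at most $(12e^J)^D$ balls of radius $r_{j-1}/2$ centered in $A$. By (2), the Kullback–Leibler divergence is at most

$$\frac{nP(A)\,\delta_j^{2\beta}}{2\sigma^2}\le Ce^{DJ}(\delta_j/r_{j-1})^{2\beta}=Ce^{-2J}.$$

Apply Pinsker's inequality. □

### B.3 The certificate

*Proof of Theorem 1(a).* **Step 1 (estimator).** Let $\tilde f$ be the pilot for the set of all sites. By compactness, there is a finite set $\mathcal T\subset\mathcal F$ that approximates every member of $\mathcal F$ within $a(v)$ at every site $v$. Let $\tau$ be the first element of $\mathcal T$ that approximates $\tilde f/(1+\varepsilon)$ in this sense.

For each $A$ and each element of $\mathcal T$, fix a rule whose maximal risk is within $\varepsilon I_A$ of the value of the game. We may take its coordinates in $[\tau(v)-Ma(v),\tau(v)+Ma(v)]$.

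Run the rule for $(A,\tau)$ on the last $n'$ examples. An example outside $A$ is a blank. An example in $A$ supplies the site $v(Z_i)$ and the label $Y_i/(1+\varepsilon)$, with independent Gaussian noise added to restore variance $\sigma^2$. Put $\hat f(z)=(1+\varepsilon)\hat\theta_{v(z)}$ on $A^\circ$. Outside the cores, put $\hat f=\bar f_n$. Averaging over the added noise removes the randomization without increasing any risk.

**Step 2 (one block).** Let $\theta_v=f(v)/(1+\varepsilon)$. Let $E_A$ be the event that $|\tilde f-f|\le(M-1)a$ on $V_A$.

On $E_A$ we have $\theta\in\Theta_A(\tau)$, and the loss of the game is at most $16M^2I_A$. Conditionally on the pilot, Lemma 5(iii) shows that the input is within $Ce^{-J}$ of the law of the game. The conditional expected loss is therefore at most $G_A(\tau)+C\varepsilon I_A$.

By Lemmas 3 and 5(i),

$$\mathbb P(E_A^c)\le\exp(C\varepsilon^{-8}-c\varepsilon^{-9}).$$

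We always have $|\hat\theta_v-\theta_v|\le(M+1)a(v)+|\tilde f(v)-f(v)|$. By Lemma 3, the fourth moment of this bound is at most $CM^4a(v)^4$. Cauchy–Schwarz shows that $E_A^c$ contributes at most $C\varepsilon I_A$.

Finally, $|f(v(z))-f(z)|\le\varepsilon a(z)$ on $A$. Using $(x+y)^2\le(1+\varepsilon)x^2+(1+1/\varepsilon)y^2$, we get

$$\mathbb E\int_{A^\circ}(\hat f-f)^2dQ\le(1+\varepsilon)^3\,\mathbb EG_A(\tau)+C\varepsilon I_A. \tag{3}$$

**Step 3 (summation).** By Lemma 1 and (1), the region outside the cores contributes at most $C\varepsilon I$. All blocks use the same $\tau$, so the maximal risk is at most $(1+\varepsilon)^3\mathcal G_\varepsilon+C\varepsilon I$. By Lemma 2, $I$ is at most $C$ times that maximal risk. Rearranging proves the claim. □

### B.4 Matching

For $\theta\in\Theta_A(\tau)$, fix an extension $F_\theta\in\mathcal F$. The next lemma reduces the lower bound to a deterministic gluing problem.

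**Lemma 6 (Reduction).** *Fix backgrounds $\tau_A\in\mathcal F$, a number $\lambda\in(0,1]$, and Borel functions $g_0$ and $w_A$, with $|w_A|\le1$ and $w_A=0$ off $A$. Suppose that*

$$f=\lambda\Big(g_0+\sum_Aw_AF_{\theta^A}\Big)\in\mathcal F$$

*for all choices of $\theta^A\in\Theta_A(\tau_A)$. Then*

$$\sum_AG_A(\tau_A)\le(1+C\varepsilon)\lambda^{-2}R_n+4M^2\sum_A\int_{A^\circ\cap\{|w_A|<1\}}a^2\,dQ .$$

*Proof.* Draw the $\theta^A$ independently from finitely supported priors. Let $\hat f$ be any estimator based on $n'$ examples. Fix $A$. We build a rule for its game.

**Step 1 (simulation).** Draw the parameters of the other blocks from their priors. They determine $f$ off $A$. For each blank, generate an example from $P$ conditioned on $\mathcal Z\setminus A$, with its correct label law. For each draw $(v,X)$, generate $Z$ from $P$ conditioned on $\{z\in A:v(z)=v\}$, and give it the label

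$$\lambda g_0(Z)+\lambda w_A(Z)X+\sigma\sqrt{1-\lambda^2w_A(Z)^2}\ \xi .$$

By Lemma 5(iii), the simulated sample is within $Ce^{-J}$ of a true sample from $f$.

**Step 2 (decoding).** For $q_v>0$, draw $z$ from $Q$ conditioned on $\{z\in A^\circ:v(z)=v\}$. If $|w_A(z)|=1$, output $w_A(z)(\hat f(z)/\lambda-g_0(z))$, clipped to within $Ma(v)$ of $\tau_A(v)$. Its error is at most $|\hat f(z)-f(z)|/\lambda+\varepsilon a(z)$. Otherwise output $\tau_A(v)$, whose error is at most $2Ma(z)$.

The loss never exceeds $16M^2I_A$, so replacing the simulated sample by a true one changes its expectation by at most $C\varepsilon I_A$. The Bayes risk of the game is thus at most

$$(1+\varepsilon)\lambda^{-2}\,\mathbb E\int_{A^\circ}(\hat f-f)^2dQ+C\varepsilon I_A+4M^2\int_{A^\circ\cap\{|w_A|<1\}}a^2\,dQ .$$

Sum over $A$. Let $\hat f$ approach the minimax risk $R_{n'}$, and let the priors approach the values of the games. Lemmas 2 and 4 finish the proof. □

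For band $j$, put

$$r_j^-=e^{\varepsilon J}r_{j-1},\qquad r_j^+=e^{-\varepsilon J}r_j,\qquad u_j=3M(r_j^+)^\beta,\qquad\mu_j=\varepsilon(\varepsilon r_j)^\beta .$$

For small $\varepsilon$, the exponential factor in $r_j^+$ gives

$$2M^2\varepsilon^{-2}u_j\le\mu_j. \tag{4}$$

For a block $A$ with piece $W$, define cutoffs in resolution and in location:

$$\chi_j=\min\Big\{1,\frac{(\log(\rho/r_j^-))_+}{\varepsilon J},\frac{(\log(r_j^+/\rho))_+}{\varepsilon J}\Big\},\qquad\zeta_A=\min\Big\{1,\frac{d(\cdot,\mathcal Z\setminus W)}{\varepsilon r_j}\Big\}.$$

Their product equals one on $A^\circ$ and zero off $A$. Write $\bar\rho=\max\{\rho,r_j^-\}$. For $\theta\in\Theta_A(\tau)$, comparison with the nearest site gives

$$|F_\theta-\tau|\le M\rho^\beta+(M+2)\delta_j^\beta\le2M\bar\rho^\beta\quad\text{on }W. \tag{5}$$

**Lemma 7 (Cutoffs).** *Let $\tau\in\mathcal F$.*

(i) *Suppose $F\in\mathcal F$ and $|F-\tau|\le3M\bar\rho^\beta$ on $W$. Put $U=\chi_j(F-\tau)$. Then, on $W$, we have $|U|\le u_j$, and $\tau+U$ is $(1+3\varepsilon/\beta)$-Hölder and bounded by $B$.*

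(ii) *Suppose $|H|\le\mu_j$ on $W$, and $\tau+H$ is $L$-Hölder on $W$ with $L\ge1$. Then $\tau+\zeta_AH$ is $(L+\varepsilon)$-Hölder on $\mathcal Z$. Moreover, $|(\zeta_AH)(y)|\le\varepsilon d(x,y)^\beta$ whenever $x\notin W$.*

*Proof.* Write $\Delta g=g(x)-g(y)$. For any cutoff $\chi$,

$$\Delta\big(\tau+\chi(F-\tau)\big)=(1-\chi(x))\Delta\tau+\chi(x)\Delta F+(F-\tau)(y)\,\Delta\chi. \tag{6}$$

For (i), the two sup-norm bounds are immediate. Order $x,y\in W$ so that $\bar\rho(y)\le\bar\rho(x)$. Since $\bar\rho$ is 1-Lipschitz,

$$|\Delta\chi_j|\le\frac{\log(1+d(x,y)/\bar\rho(y))}{\varepsilon J}\le\frac{d(x,y)^\beta}{\beta\varepsilon J\,\bar\rho(y)^\beta}.$$

Now use (6) and $M/(\varepsilon J)=\varepsilon$.

For (ii), we have $\mu_j|\Delta\zeta_A|\le\varepsilon d(x,y)^\beta$. This proves the last assertion and handles pairs with a point outside $W$. For $x,y\in W$, apply (6) with $F=\tau+H$. □

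*Proof of Theorem 1(b).* Fix $\tau\in\mathcal F$ and parameters $\theta^A\in\Theta_A(\tau)$. Put $g_A=\zeta_A\chi_j(F_{\theta^A}-\tau)$, where $j$ is the band of $A$, and let $g=\tau+\sum_Ag_A$. At each point, $g$ is a convex combination of two numbers in $[-B,B]$. By (4), (5) and Lemma 7, each $\tau+g_A$ is $(1+C\varepsilon)$-Hölder.

To obtain the same bound for $g$, it remains to consider $x,y$ with $g_A(x)\ne0$ and $g_{A'}(y)\ne0$ for different blocks. Let their bands be $j\ge j'$. Then

$$g(x)-g(y)=(\tau+g_A)(x)-(\tau+g_A)(y)-g_{A'}(y).$$

If $j=j'$, Lemma 7(ii) gives $|g_{A'}(y)|\le\varepsilon d(x,y)^\beta$. If $j>j'$, then $d(x,y)\ge\rho(x)-\rho(y)\ge r_j^--r_{j'}\ge r_{j'}$, so again $|g_{A'}(y)|\le\mu_{j'}\le\varepsilon d(x,y)^\beta$.

Thus $\lambda g\in\mathcal F$ with $\lambda=(1+C\varepsilon)^{-1}$. Apply Lemma 6 with $w_A=\zeta_A\chi_j$ and $g_0=(1-\sum_Aw_A)\tau$. Its last term vanishes, so $\sum_AG_A(\tau)\le(1+C\varepsilon)R_n$. Take the supremum over $\tau$. Part (a) gives the other inequality, and Lemma 5 gives the remaining assertions of the theorem. □

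### B.5 Separation

*Proof of Theorem 2(a).* Since $\mathcal S_\varepsilon\ge\mathcal G_\varepsilon$, only the lower bound on $R_n$ needs proof. Discard the blocks with $Q(A^\circ)=0$, whose games have value zero. Fix arbitrary backgrounds $\tau_A$ for the others.

**Step 1 (smoothing the background).** For $A$ in band $j$, let $\omega_j(t)=\min\{t^\beta,t(r_j^-)^{\beta-1}\}$ and

$$\tau'(z)=\inf_y\{\tau_A(y)+\omega_j(d(z,y))\}.$$

Since $\omega_j$ is concave, $\tau'$ has modulus of continuity $\omega_j$. Also $\tau'\in\mathcal F$ and $|\tau'-\tau_A|\le(r_j^-)^\beta$. By (5), Lemma 7(i) applies to $\tau'$ and $U=\chi_j(F_{\theta^A}-\tau')$.

**Step 2 (reducing the amplitude).** If $\mu_j\ge B$, let $\varphi(t)=t$. Otherwise take a periodic $C^1$ function $\varphi$ with half-period $T=2M^2\varepsilon^{-2}u_j$. Its derivative alternates between $+1$ and $-1$, with linear transitions of length $2u_j/\varepsilon$. Center it so that $|\varphi|\le T/2$.

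The derivative $\varphi'$ is $(\varepsilon/u_j)$-Lipschitz, and the transitions occupy a fraction $\varepsilon/M^2$ of each period. By averaging over translations of the argument, we can arrange that

$$\int_{A^\circ\cap\{|\varphi'(\tau')|<1\}}a^2\,dQ\le\varepsilon M^{-2}I_A. \tag{7}$$

This choice does not depend on $\theta^A$. On $W$, put

$$H_A=\varphi(\tau')+\varphi'(\tau')\,U .$$

In both cases, (4) and Lemma 7(i) give $|H_A|\le\min\{B,\mu_j\}$.

For $x,y\in W$, the mean value theorem gives a point $t$ between $\tau'(x)$ and $\tau'(y)$ such that

$$\Delta H_A=\varphi'(t)\,\Delta(\tau'+U)+[\varphi'(\tau'(x))-\varphi'(t)]U(x)-[\varphi'(\tau'(y))-\varphi'(t)]U(y).$$

The last two terms total at most $\varepsilon|\Delta\tau'|$ in absolute value. Hence $H_A$ is $(1+C\varepsilon)$-Hölder on $W$.

**Step 3 (one band).** Let $f_j=\sum_A\zeta_AH_A$, summed over the retained blocks of band $j$. By Lemma 7(ii) with $\tau=0$, the function $f_j$ is $(1+C\varepsilon)$-Hölder. Also $|f_j|\le\min\{B,\mu_j\}$.

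When $\beta=1$, the hypothesis leaves only one band, because radii in cores of different bands differ by a factor of at least $e^{4\varepsilon J}$. In that case go to Step 5.

When $\beta<1$, we need two more properties. First, $f_j=0$ where $\rho>5r_j$, because each piece used has diameter at most $4r_j$ and meets $\{\rho<r_j\}$. Second, if $\chi_j(x)=\chi_j(y)=0$ and $t=d(x,y)$, then

$$|\Delta f_j|\le\omega_j(t)+\frac{2\mu_jt}{\varepsilon r_j}\le3t(r_j^-)^{\beta-1}\le\varepsilon\,t\,r_{j-1}^{\beta-1}. \tag{8}$$

The last inequality uses $\beta<1$.

**Step 4 (adding the bands).** Let $g=\sum_jf_j$. Every band used, except possibly the highest, has $r_j^\beta\le B$. Summing a geometric series gives $|g|\le(1+2\varepsilon)B$.

Fix $x\ne y$ and put $t=d(x,y)$. Let $j_*$ be the largest $j$ for which $t\ge r_{j-1}$ or $\chi_j(x)+\chi_j(y)>0$. Then $t<r_{j_*}$, and (8) gives

$$\sum_{j>j_*}|\Delta f_j|\le\varepsilon t^\beta\sum_{j>j_*}(t/r_{j-1})^{1-\beta}\le2\varepsilon t^\beta .$$

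If $t\ge r_{j_*-1}$, the lower bands contribute at most $\sum_{j<j_*}2\mu_j\le4\varepsilon t^\beta$. Otherwise $\chi_{j_*}$ is positive at $x$ or $y$. Both points then have $\rho>(e^{\varepsilon J}-1)r_{j_*-1}>5r_{j_*-1}$, so all lower bands vanish at both. Adding band $j_*$ shows that $g$ is $(1+C\varepsilon)$-Hölder.

**Step 5 (reduction).** With $\lambda=(1+C\varepsilon)^{-1}$, the function $\lambda\sum_jf_j$ lies in $\mathcal F$. It has the form required in Lemma 6, with $w_A=\zeta_A\chi_j\varphi'(\tau')$. By (7) and Lemma 2,

$$\sum_AG_A(\tau_A)\le(1+C\varepsilon)R_n .$$

Take the supremum over each $\tau_A$. □

*Proof of the corollaries.* Corollary 1 follows by applying the two-sided bounds to each source.

For Corollary 2, suppose that no block has positive mass under both $Q'$ and $Q''$. Sum (3) separately over the two groups of blocks, and add the region outside the cores each time. For every $\beta\le1$, this gives

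$$R_n(P,Q')+R_n(P,Q'')\le(1+\varepsilon)^3\mathcal S_\varepsilon+C\varepsilon I. \tag{9}$$

The hypothesis of the corollary implies this condition on the blocks. Theorem 2(a) and Lemma 2 then give its second inequality. The first follows by combining estimators on disjoint sets that carry $Q'$ and $Q''$. □

### B.6 The Lipschitz obstruction

*Proof of Theorem 2(b).* Let $z_1=3$ and $z_2=2$. These points are at distance one from each other, and at distance one from $0$ and $1$, respectively. Let $\ell$ be Lebesgue measure on $[0,1]$, and let $\delta_z$ now denote a point mass. For $0<\alpha\le1/8$, to be fixed below, put

$$P_n=\frac\alpha n(\delta_{z_1}+\delta_{z_2})+\frac14(\delta_0+\delta_1)+\Big(\frac12-\frac{2\alpha}n\Big)\ell,$$

$$Q_n'=n^{-2/3}(\delta_{z_1}+\delta_{z_2}),\qquad Q_n''=\ell .$$

For large $n$, we have $\rho(z_i)\ge1$, $\rho\le Cn^{-1/3}$ on $[0,1]$, and $\rho\ge cn^{-1/3}$ on $[1/4,3/4]$. Define

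$$X_n=n^{2/3}R_n(P_n,Q_n'),\qquad L_n=n^{2/3}R_n(P_n,Q_n'').$$

Then $X_n\le8$. By Lemma 2, $c_0\le L_n\le C$, with constants independent of $\alpha$.

**Step 1 (steep targets are easy on the arc).** Suppose $f(1)-f(0)\ge1-3\eta$. Then $z-f(z)$ is nondecreasing and 2-Lipschitz on $[0,1]$, with total increase at most $3\eta$.

Estimate this function by averaging $Z_i-Y_i$ over $N$ equal bins of $(0,1)$, using zero on empty bins. Each bin has oscillation at most $2/N$, and the oscillations sum to at most $3\eta$. The integrated squared bias is thus at most $6\eta/N^2$. Noise and empty bins contribute at most $CN/n$.

With $N=\lceil(\eta n)^{1/3}\rceil$ and at least $n/2$ examples, the risk is at most $C\eta^{1/3}n^{-2/3}$ for large $n$. Fix $\eta\le1/4$ so that this is at most $\frac12c_0n^{-2/3}$. Negative slopes are treated symmetrically.

**Step 2 (a two-coordinate experiment).** For $t\in[-1,1]^2$, observe independent $\mathrm{Poisson}(\alpha)$ numbers $N_i$ of $\mathcal N(t_i,\sigma^2)$ labels, $i=1,2$. Use squared Euclidean loss. If $S$ is the sum of all labels, the Bayes rule for the uniform prior on $\pm(1,1)$ is

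$$\hat t=\tanh(S/\sigma^2)\,(1,1).$$

Let $r(t)$ be its risk, and put $r_*=r(1,1)=r(-1,-1)<2$.

Given the counts, the risk and its first derivatives are bounded by $C(1+N_1+N_2)$. The risk equals $|t|^2$ when there are no labels. Hence $r(t)-|t|^2$ and its gradient are uniformly $O(\alpha)$.

For small $\alpha$, the function $r$ therefore increases in each coordinate on $[1/2,1]^2$. So $r\le r_*$ there and, by symmetry, on $[-1,-1/2]^2$. Every other $t$ with $|t_1-t_2|\le2-\eta$ has $|t|^2\le2-\eta$, while $r_*=2-O(\alpha)$. We can thus fix $\alpha$ so that

$$r(t)\le r_*\quad\text{whenever }t\in[-1,1]^2\text{ and }|t_1-t_2|\le2-\eta. \tag{10}$$

In contrast, the minimax risk over the three points $(1,1)$, $(-1,-1)$ and $(-1,1)$ exceeds $r_*$. To see this, note that a $[-1,1]^2$-valued rule $\tilde t$ has average risk $r_*+\mathbb E|\tilde t-\hat t|^2$ over the first two points. The three laws are mutually absolutely continuous. Rules with maximal risk tending to $r_*$ would therefore converge to $\hat t$ in probability under the third point. This is impossible, because the loss of $\hat t$ there is always at least $2$.

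**Step 3 (lower bound at the two points).** Put $f(z)=\frac12-z$ on $[0,1]$, $f(z_1)=\frac12+t_1$ and $f(z_2)=-\frac12+t_2$. Interpolate linearly on the remaining arcs. For each of the three values of $t$ above, this gives a member of $\mathcal F$.

Only the labels at $z_1$ and $z_2$ depend on $t$. Their counts converge in total variation to independent $\mathrm{Poisson}(\alpha)$ variables. Since the loss is bounded, there is $c_1>0$ with $X_n\ge r_*+c_1$ for large $n$.

**Step 4 (a combined estimator).** Use the first $\lfloor\sqrt n\rfloor$ examples to estimate $g_1=f(0)$ and $g_2=f(1)$ by the label averages $\hat g_i$ at the two atoms. Both errors are at most $n^{-1/8}$, except with probability $Ce^{-cn^{1/4}}$. We clip all outputs to $[-B,B]$, so this exceptional event contributes $o(n^{-2/3})$. By Lemma 4 with $\varepsilon=n^{-1/6}$, removing these examples changes each minimax risk by a factor $1+o(1)$.

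If $|\hat g_1-\hat g_2|\ge1-2\eta$, use Step 1 on the arc, with the estimated sign, and a near-minimax estimator at $z_1,z_2$. The conditional risk, multiplied by $n^{2/3}$, is at most $X_n+c_0/2+o(1)$.

Otherwise use a near-minimax estimator on the arc. At $z_i$, subtract $\hat g_i$ from the labels, apply $\hat t$, and add $\hat g_i$ back. The numbers $t_i=f(z_i)-g_i$ lie in $[-1,1]$ and satisfy

$$|t_1-t_2|\le1+|g_1-g_2|\le2-\eta .$$

Replacing $g_i$ by $\hat g_i$ changes the output by $O(n^{-1/8}(1+N_1+N_2))$. By (10) and Poisson convergence, the rescaled conditional risk is at most $r_*+L_n+o(1)$.

Both bounds are uniform in $f$. Therefore

$$n^{2/3}R_n(P_n,Q_n)\le X_n+L_n-\min\{c_0/2,c_1\}+o(1).$$

Since $X_n+L_n$ is bounded, this proves the first assertion for some $c_*>0$.

For fixed $\varepsilon$ and large $n$, no band meets both $[0,1]$ and $\{z_1,z_2\}$. Thus (9) and Lemma 2 give

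$$(1+2c_*-C\varepsilon)\,R_n(P_n,Q_n)\le(1+\varepsilon)^3\mathcal S_\varepsilon .$$

For small $\varepsilon$, this proves the second assertion. □
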